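# Nearly Rank-One Submatrices of Kronecker Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one downdate (R1D) was introduced by Biggs, Ghodsi and Vavasis in 2008 as a greedy method for nonnegative matrix factorization. It scores a submatrix by its squared Frobenius norm, or weight, minus $\gamma$ times its squared distance from rank one. The best score plays the role of a squared singular value. Singular values multiply under Kronecker products, and we ask what the best score does. For every nonzero nonnegative matrix $A$ and every $\gamma>1$ outside an explicit sequence of thresholds, we show that the best score in $A^{\otimes t}$ is $\Theta(t^k\rho^t)$. The base $\rho$ does not depend on $\gamma$: it is the largest weight of an exactly rank-one submatrix of $A$. The integer $k$ is determined by $\gamma$ and one angle in $A$. The proof gives a sharp tradeoff between weight and stable rank, which extends a theorem on disjoint pairs of sets from one $2\times2$ matrix to all nonnegative matrices. We also show that a fixed $\gamma$ makes the penalty exact for all $t$, and we identify the optimizers in that case.

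## 1 Nearly Rank-One Submatrices

Nonnegative matrix factorization describes a data matrix as a sum of parts, each nonnegative and of rank one [10]. A part often occupies only some rows and columns, so one can look for it as a heavy submatrix that is close to rank one. The R1D algorithm of Biggs, Ghodsi and Vavasis [5] does this with an objective function containing a penalty parameter $\gamma$. Those authors showed that the maximizer identifies a topic in a nearly separable corpus. They also showed that maximization is NP-hard when $\gamma$ is part of the input.

R1D is modeled on the singular value decomposition (SVD), and at $\gamma=1$ its optimal value is $\sigma_1(A)^2$. A basic property of that quantity is $\sigma_1(A^{\otimes t})=\sigma_1(A)^t$. We ask what replaces this identity when $\gamma>1$. Kronecker powers are a standard model of hierarchical data [11], and they have overlapping, approximately rank-one pieces at every scale. The question therefore tests how much is gained by accepting approximate parts in place of exact ones.

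The gain turns out to be polynomial in $t$, for every $A$ and every $\gamma>1$. The degree of the polynomial is a step function of $\gamma$.

Section 2 defines the two constants in the answer and gives the lower bound. Section 3 compares the answer with the SVD, and Section 4 discusses earlier work. The main theorem is proved in Section 5 and specialized to matrices of zeros and ones in Section 6. Section 7 determines the optimizers for large $\gamma$.

## 2 Objective Function and Optimal Blocks

We write $A(M,N)$ for the submatrix with rows $M$ and columns $N$. The *weight* of a nonzero matrix $B$ is $\|B\|_F^2$, and its *stable rank* is $\operatorname{sr}(B)=\|B\|_F^2/\sigma_1(B)^2$. The objective function of [5] is

$$
f_\gamma(B)=\|B\|_F^2-\gamma\min_{\operatorname{rank}B'\le1}\|B-B'\|_F^2=\gamma\,\sigma_1(B)^2-(\gamma-1)\|B\|_F^2. \tag{1}
$$

Let $f^{\rm opt}_\gamma(A)$ be its maximum over the submatrices of $A$. For $\gamma>1$, we have $f_\gamma(B)>0$ exactly when $1/\operatorname{sr}(B)>1-1/\gamma$.

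If $V$ is a leading unit right singular vector of $B$, then $\sigma_1(B)^2=\|BV\|^2$, so (1) is a sum over rows. Deleting a row with a negative term would increase the objective. Hence every row $x$ of an optimizer passes the test

$$
(B(x,:)V)^2\ge(1-1/\gamma)\,\|B(x,:)\|^2, \tag{2}
$$

and similarly for columns. This is [5, Lemma 1]. The inner loop of R1D applies the two tests alternately.

From now on, $A$ is a fixed nonzero nonnegative $m\times n$ matrix. Rows and columns of $A^{\otimes t}$ are words $x\in[m]^t$ and $y\in[n]^t$, and $A^{\otimes t}(x,y)=\prod_jA(x_j,y_j)$.

A *block* is a pair $(S,T)$ such that $A(S,T)$ has rank one and positive entries. Let $\rho=\rho(A)$ be the largest weight of a block, and call a block *optimal* if it has this weight. For an optimal block we write

$$
A(a,b)=\sqrt\rho\,u_av_b\qquad(a\in S,\ b\in T),
$$

where $u\in\mathbf R^m$ and $v\in\mathbf R^n$ are nonnegative unit vectors with supports $S$ and $T$.

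An optimal block is *maximal*: no row outside $S$ is a positive multiple of $v$ on $T$, and no column outside $T$ is a positive multiple of $u$ on $S$. In particular, either of $u,v$ determines the block. It also follows that the squared cosines

$$
\frac{(A(a,:)v)^2}{\|A(a,T)\|^2}\quad(a\notin S,\ A(a,T)\ne0),\qquad
\frac{(u^TA(:,b))^2}{\|A(S,b)\|^2}\quad(b\notin T,\ A(S,b)\ne0) \tag{3}
$$

lie strictly between $0$ and $1$. Let $c=c(A)$ be the largest of them over all optimal blocks, with $c=0$ if there are none. We use the convention $0^0=1$.

**Lemma 1.** *If $c>0$, there is a constant $C_0>0$ such that, for $0\le k\le t$, the matrix $A^{\otimes t}$ has a submatrix $B$ with*

$$
\|B\|_F^2=C_0^k\binom tk\rho^t,\qquad \operatorname{sr}(B)\le c^{-k}.
$$

*The case $k=0$ also holds when $c=0$.*

*Proof.* For $k=0$, take $(S^t,T^t)$ for any optimal block. Otherwise, after transposing if necessary, assume that $c$ is attained by $(S,T)$ and a row $a\notin S$. Let $N=T^t$. Let $M$ consist of the words with exactly $k$ letters equal to $a$ and all other letters in $S$. The weight is as stated, with $C_0=\|A(a,T)\|^2/\rho$. Every row has squared cosine $c^k$ with $v^{\otimes t}$, so $\sigma_1(B)^2\ge c^k\|B\|_F^2$. ∎

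When $c^k>1-1/\gamma$, all these rows pass the test (2) against $v^{\otimes t}$. One update of R1D, started from $(S^t,T^t)$, therefore collects them. Away from the thresholds, our main theorem shows that this single update is optimal to within a constant factor.

## 3 Relationship to the SVD

The immediate bounds on the optimum are

$$
\rho^t\le f^{\rm opt}_\gamma(A^{\otimes t})\le\sigma_1(A)^{2t},
$$

with equality on the right at $\gamma=1$. For a fixed matrix, the optimum is continuous in $\gamma$. One might expect its exponential growth rate to move gradually between the two bounds as well.

Consider

$$
A=\begin{pmatrix}4&3\\3&4\end{pmatrix}
$$

and the value $\gamma=4$ used in [5]. Here $\sigma_1(A)^2=49$. The best submatrix of $A$ is $A$ itself, with score $46$. Almost all entries of $A^{\otimes t}$ equal $12^{t/2}e^{o(t)}$, so on an exponential scale most of it resembles a constant matrix of weight $48^t$.

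None of these three numbers is the growth rate. The optimal blocks are the single rows and columns, so $\rho=25$ and $c=(24/25)^2$. Since $c^4<3/4<c^3$, Theorem 2 below gives

$$
f_4^{\rm opt}(A^{\otimes t})=\Theta(t^3\,25^t).
$$

The growth rate falls from $49$ to $25$ as soon as $\gamma$ exceeds $1$.

## 4 Related Work

Doan and Vavasis [7] gave a convex formulation for finding a large approximately rank-one submatrix, and Gillis and Glineur [8] related nonnegative factorization to bicliques. Barak, Kothari and Steurer [4] proved that a square matrix of rank $r$ has a submatrix within relative error $\epsilon$ of rank one on an $\exp(-\sqrt r\operatorname{poly}(1/\epsilon))$ fraction of its indices. That bound gives no information here, because the rank of $A^{\otimes t}$ is exponential in $t$.

For exactly rank-one submatrices, the closest result is the four-words inequality of Ahlswede, Cai and Zhang [1]. Applied to the entrywise logarithm of a positive matrix, it says that the largest number of entries in a rank-one submatrix is multiplicative under powers.

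For approximate submatrices, the closest results concern particular $2\times2$ matrices. The powers of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ record disjointness of subsets of $[t]$, and the density of their submatrices is the subject of a problem of Daykin and Erdős. Alon and Frankl [3] found the exponential rate for submatrices of constant density. Lemma 1 adapts their construction. Alon, Das, Glebov and Sudakov [2] showed that the correction to this rate is polynomial. Hunter, Milojević, Sudakov and Tomon [9, Theorem 1.3] obtained the sharp constant: if $|M||N|=\Omega(t^{2d}2^t)$ for fixed $d>0$, then the density is at most $(1+o(1))2^{-2d}$.

Rao and Yehudayoff [12] proved that the inner product is anti-concentrated on $M\times N\subseteq\{\pm1\}^t\times\{\pm1\}^t$ once $|M||N|$ is exponentially larger than $2^t$. This is closely related to the drop in growth rate in Section 3. Their proof exposes the two words in opposite orders, a device also familiar from information complexity [6], and we use it too.

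The contribution here is a single theorem for all nonnegative matrices, with the sharp constant $c(A)$. It allows arbitrary zero patterns, unequal entries and ties between optimal blocks. Its hypothesis is spectral, so the submatrix need not be dense or have entries of comparable size.

## 5 Behavior of the objective function on a Kronecker power

The main result is the following.

**Theorem 2.** *Let $A$ be a nonzero nonnegative matrix and let $\gamma>1$. If $c^{k+1}<1-1/\gamma<c^k$ for an integer $k\ge0$, then*

$$
f^{\rm opt}_\gamma(A^{\otimes t})=\Theta(t^k\rho^t)\qquad(t\to\infty).
$$

*In the remaining case, $1-1/\gamma=c^k$ for some $k\ge1$, and the optimum is $\Omega(t^{k-1}\rho^t)$ and $o(t^k\rho^t)$.*

We derive it from a converse to Lemma 1 in which $k$ may grow with $t$.

**Theorem 3.** *For every $\hat c\in(c,1)$ there is a constant $C=C(A,\hat c)$ with the following property. If $0\le k<t$ and $B$ is a nonzero submatrix of $A^{\otimes t}$ with $\operatorname{sr}(B)\le\hat c^{-(k+1)}$, then*

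$$
\|B\|_F^2\le C^{k+1}\binom tk\rho^t.
$$

**Remark 1.** The statement fails for $\hat c=c>0$, by Lemma 1 with $k+1$ in place of $k$.

**Remark 2.** Suppose $c>0$, and let $s_t(\delta)$ be the least stable rank of a submatrix of weight at least $e^{\delta t}\rho^t$. For $k=\lfloor\alpha t\rfloor$, the weights in Lemma 1 and Theorem 3 are both $\rho^t\exp\big(t(\alpha\ln(1/\alpha)+O(\alpha)+o(1))\big)$. Hence

$$
\frac1t\ln s_t(\delta)\sim\frac{\delta\ln(1/c)}{\ln(1/\delta)}
$$

when first $t\to\infty$ and then $\delta\to0$.

The proof draws a random row and column from the leading singular vectors of $B$ and examines them one letter at a time. It has the following steps.

- Lemmas 4 and 5 describe a single coordinate whose distributions are close to those of an optimal block.
- Lemma 6 constructs a test function for a *defect*, in which one of the two letters leaves that block.
- Lemmas 7 and 8 combine estimates from different coordinates.
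- Lemma 9 shows that $B$ satisfies the weight bound if some typical entry has at most $k$ defects.
- Lemma 10 uses the stable rank to show that such an entry exists.

In Lemmas 4–10, constants in $O(\cdot)$ depend only on $A$. We take $0<\epsilon\le\epsilon_0$, where $\epsilon_0=\epsilon_0(A)$ is sufficiently small. In particular, distinct optimal blocks satisfy $\|u-u'\|>2\epsilon_0$ and $\|v-v'\|>2\epsilon_0$. Square roots of vectors are taken entrywise.

A *state* is a triple $(p,q,\beta)$, where $p$ and $q$ are probability vectors on $[m]$ and $[n]$, and $\beta\in\mathbf R^n$ is nonnegative. Put

$$
Z_a=\sum_bA(a,b)\beta_b,\qquad Q(b|a)=\frac{A(a,b)\beta_b}{Z_a},
$$

with $Q(\cdot|a)=0$ if $Z_a=0$. The *discrepancy* of the state is

$$
d=\sum_ap(a)h(a),\qquad\text{where } h(a)=1-\sum_b\sqrt{Q(b|a)q(b)}.
$$

If $Z_a>0$, then $h(a)=\frac12\|\sqrt{Q(\cdot|a)}-\sqrt q\|^2$. Otherwise $h(a)=1$. The state is *$\epsilon$-near* an optimal block if

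$$
d\le\epsilon^2,\qquad\|\sqrt p-u\|\le\epsilon,\qquad\|\sqrt q-v\|\le\epsilon.
$$

There is at most one such block.

**Lemma 4.** *For each $\epsilon$ there is $\theta\in(0,1)$ such that every state with $d\le\theta$ and $\sqrt p^{\,T}A\sqrt q\ge(1-\theta)\sqrt\rho$ is $\epsilon$-near an optimal block.*

*Proof.* Otherwise take counterexamples with $\theta\to0$. Pass to a subsequence along which $(p,q)\to(p^*,q^*)$, and let $S,T$ be the supports of the limits.

For $a\in S$ we have $h(a)\to0$, so $Q(b|a)\to q^*(b)$. Thus $A(S,T)$ is positive. For $a,a'\in S$ and $b,b'\in T$,

$$
\frac{A(a,b)A(a',b')}{A(a,b')A(a',b)}=\frac{Q(b|a)Q(b'|a')}{Q(b'|a)Q(b|a')}\longrightarrow1,
$$

so $(S,T)$ is a block. Moreover,

$$
\sqrt\rho\le\sqrt{p^*}^{\,T}A\sqrt{q^*}\le\|A(S,T)\|_F\le\sqrt\rho.
$$

The block is therefore optimal, with $u=\sqrt{p^*}$ and $v=\sqrt{q^*}$. The counterexamples are eventually $\epsilon$-near it, a contradiction. ∎

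**Lemma 5.** *Suppose a state is $\epsilon$-near $(S,T)$. After a rescaling of $\beta$, which does not change $Q$,*

$$
\beta_b=(1+O(\epsilon))v_b\quad(b\in T),\qquad Z_a=(1+O(\epsilon))\sqrt\rho\,u_a\quad(a\in S). \tag{4}
$$

*Furthermore,*

$$
p(S^c)+q(T^c)+\sum_{a\in S}Q(T^c|a)=O(d). \tag{5}
$$

*Proof.* For $a\in S$, the probability $p(a)$ is bounded below, so $h(a)=O(d)$. Hence $Z_a>0$, and for every $b$,

$$
\sqrt{Q(b|a)}=\sqrt{q(b)}+O(\sqrt d). \tag{6}
$$

For $b\in T$, this gives $\sqrt\rho\,u_a\beta_b/Z_a=(1+O(\epsilon))v_b$. Scale $\beta$ so that $Z_a=\sqrt\rho\,u_a$ for one $a\in S$. Both parts of (4) follow.

Now let $a\notin S$. If $A(a,T)=0$, then $1-h(a)\le\sqrt{q(T^c)}\le\epsilon$. Otherwise (4) gives

$$
Z_a\ge(1-O(\epsilon))\,A(a,:)v, \tag{7}
$$

and so

$$
1-h(a)\le\sum_{b\in T}v_b\sqrt{\frac{A(a,b)v_b}{A(a,:)v}}+O(\epsilon).
$$

The sum is an inner product of two unit vectors, which are distinct by maximality. In both cases $h(a)$ is bounded below by a positive constant, and therefore $p(a)=O(d)$.

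Finally, let $b\notin T$. By (4),

$$
Q(b|a)=(1+O(\epsilon))\frac{\beta_b}{\sqrt\rho}\,\frac{A(a,b)}{u_a}\qquad(a\in S). \tag{8}
$$

By maximality, the ratios $A(a,b)/u_a$ either all vanish or are not all equal. Thus some $a,a'\in S$ satisfy $Q(b|a)\le\lambda Q(b|a')$, where $\lambda<1$ depends only on $A$. Applying (6) to both gives $(1-\sqrt\lambda)\sqrt{q(b)}=O(\sqrt d)$. So $q(b)=O(d)$, and (6) gives the same bound for $Q(b|a)$ for every $a\in S$. ∎

Given an optimal block, call $(a,b)$ a *defect* in either of the following two cases, and define $g$ and $w$ as shown:

$$
\begin{aligned}
&a\notin S,\ b\in T,\ A(a,T)\ne0:&&g(a,b)=\frac{A(a,b)\;A(a,:)v}{v_b\|A(a,T)\|^2},&&w(a,b)=\frac{A(a,b)^2}{v_b^2\|A(a,T)\|^2};\\
&a\in S,\ b\notin T,\ A(S,b)\ne0:&&g(a,b)=\frac{A(a,b)\;u^TA(:,b)}{u_a\|A(S,b)\|^2},&&w(a,b)=\frac{A(a,b)^2}{u_a^2\|A(S,b)\|^2}.
\end{aligned}
$$

At all other pairs, set $g=w=1$. By (3),

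$$
g^2\le c\,w\quad\text{at every defect}. \tag{9}
$$

Direct substitution gives, for $a\notin S$ and for $b\notin T$ respectively,

$$
\sum_{b\in T}A(a,b)v_b\,(g(a,b)-1)=\sum_{b\in T}v_b^2\,(w(a,b)-1)=0, \tag{10}
$$

$$
\sum_{a\in S}u_aA(a,b)\,(g(a,b)-1)=\sum_{a\in S}u_a^2\,(w(a,b)-1)=0. \tag{11}
$$

For a state $\epsilon$-near this block, define $\xi$ and $\zeta$ by

$$
e^{\xi(a)}=1+\sum_bQ(b|a)(g(a,b)-1),\qquad e^{\zeta(a)}=1+\sum_bq(b)(w(a,b)-1). \tag{12}
$$

**Lemma 6.** *The right-hand sides of (12) are $1+O(\epsilon)$. There is $C_1=C_1(A)\ge0$ such that, for each $\psi\in\{\xi,-\xi,\zeta,-\zeta\}$,*

$$
\sum_ap(a)e^{\psi(a)/\epsilon}\le e^{C_1d}.
$$

*Proof.* Let $\chi(a)$ denote either of the sums over $b$ in (12).

Suppose $a\notin S$. If $A(a,T)=0$, then $\chi(a)=0$. Otherwise, by (10), the two sums equal

$$
Z_a^{-1}\sum_{b\in T}A(a,b)(\beta_b-v_b)(g(a,b)-1)
\quad\text{and}\quad
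\sum_{b\in T}(q(b)-v_b^2)(w(a,b)-1).
$$

Both are $O(\epsilon)$, by (4), (7) and nearness.

Suppose $a\in S$. Only columns $b\notin T$ contribute, so $\chi(a)=O(d)$ by (5). For these columns, (5), (8) and $p(a)=(1+O(\epsilon))u_a^2$ give

$$
p(a)Q(b|a)=\frac{\beta_b}{\sqrt\rho}\,u_aA(a,b)+O(\epsilon d),\qquad p(a)q(b)=q(b)u_a^2+O(\epsilon d).
$$

The main terms cancel by (11), leaving $\sum_{a\in S}p(a)\chi(a)=O(\epsilon d)$.

Since $d\le\epsilon^2$ and $p(S^c)=O(d)$, we conclude that

$$
\max_a|\chi(a)|=O(\epsilon),\qquad\sum_ap(a)\chi(a)=O(\epsilon d),\qquad\sum_ap(a)\chi(a)^2=O(\epsilon^2d).
$$

Now average the expansion $(1+\chi)^{\pm1/\epsilon}=1\pm\chi/\epsilon+O(\chi^2/\epsilon^2)$ with respect to $p$. ∎

We now attach states to a nonzero submatrix $B=A^{\otimes t}(M,N)$. Put $\sigma=\sigma_1(B)$ and $s=\operatorname{sr}(B)$. Let $U,V$ be nonnegative unit vectors with $BV=\sigma U$, which exist by the Perron–Frobenius theorem. Extend them by zero to all words.

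Under $\mathbf P$, let $X$ and $Y$ be independent words with probabilities $U(x)^2$ and $V(y)^2$. Only outcomes of positive probability are considered. Define

$$
K=\frac{B(X,Y)}{\sigma U(X)V(Y)}.
$$

Then $\mathbf EK=1$ and $\mathbf EK^2\le s$. Let $\nu$ be the probability measure with density $K$, so that $\nu(x,y)=U(x)A^{\otimes t}(x,y)V(y)/\sigma$. By the Cauchy–Schwarz inequality, every event $E$ satisfies

$$
\nu(E)\le\sqrt{s\,\mathbf P(E)}. \tag{13}
$$

The state at coordinate $j$ is given by

$$
p_j(a)=\mathbf P(X_j=a\mid X_{<j}),\qquad q_j(b)=\mathbf P(Y_j=b\mid Y_{>j}),
$$

$$
\beta_j(b)=\sum_{y\in[n]^{j-1}}V(y,b,Y_{>j})\prod_{l<j}A(X_l,y_l).
$$

It depends only on $(X_{<j},Y_{>j})$. Write $Q_j$ and $d_j$ for the associated quantities, and put $D=\sum_jd_j$. Also put

$$
r_j(a,b)=\frac{A(a,b)}{\sqrt{\rho\,p_j(a)q_j(b)}}
$$

on the support of $p_j\times q_j$.

**Lemma 7.** *Under $\nu$, the conditional law of $Y_j$ given $(X,Y_{>j})$ is $Q_j(\cdot|X_j)$. At every outcome,*

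$$
K=\prod_j\frac{Q_j(Y_j|X_j)}{q_j(Y_j)},\qquad K\sigma\rho^{-t/2}=\prod_jr_j(X_j,Y_j). \tag{14}
$$

*Proof.* Summing $\nu(x,y)$ over $y_{<j}$ leaves a quantity proportional to $A(x_j,y_j)\beta_j(y_j)$. This proves the first assertion.

We have $\prod_jp_j(X_j)=U(X)^2$ and $\prod_jq_j(Y_j)=V(Y)^2$, which gives the second identity in (14).

Both sides of the first identity vanish if $B(X,Y)=0$. Otherwise, the numbers

$$
\mu_j=\sum_{y\in[n]^j}V(y,Y_{>j})\prod_{l\le j}A(X_l,y_l)
$$

are positive, with $\mu_0=V(Y)$ and $\mu_t=\sigma U(X)$. Since $Q_j(Y_j|X_j)=A(X_j,Y_j)\mu_{j-1}/\mu_j$, the product telescopes. ∎

**Lemma 8.** *For each $j$, let $\phi_j(\cdot,\cdot)$ be a nonnegative function determined by $(X_{<j},Y_{>j})$, and let $\bar\phi_j$ be its mean under $p_j\times q_j$. With the convention $0/0=0$,*

$$
\mathbf E\prod_j\left(\frac{\phi_j(X_j,Y_j)}{\bar\phi_j}\right)^{1/2}\le1. \tag{15}
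$$

*In particular,*

$$
\mathbf E\big[K^{1/4}e^{D/2}\big]\le1. \tag{16}
$$

*Proof.* Put $\phi_j'(b)=\sum_ap_j(a)\phi_j(a,b)$. Conditioning on $Y$ and exposing $X$ from left to right gives

$$
\mathbf E\prod_j\frac{\phi_j(X_j,Y_j)}{\phi'_j(Y_j)}\le1.
$$

Conditioning on $X$ and exposing $Y$ from right to left gives

$$
\mathbf E\prod_j\frac{\phi'_j(Y_j)}{\bar\phi_j}\le1.
$$

The Cauchy–Schwarz inequality yields (15). For (16), take $\phi_j(a,b)=\sqrt{Q_j(b|a)/q_j(b)}$. The product of these factors is $\sqrt K$ by (14), and $\bar\phi_j=1-d_j\le e^{-d_j}$. ∎

We can now fix the parameters for Theorem 3. Put $\kappa=k+1$ and assume $s\le\hat c^{-\kappa}$. Let $\Gamma\ge1$ bound $g$ for all optimal blocks. Choose $\eta\in(0,1)$, then $L_0\ge1$, then $\epsilon\le\epsilon_0$, so that

$$
(c/\hat c)e^{3\eta}<(1-\eta)^2,\qquad
4e\Gamma\hat c^{-1/2}e^{-L_0/2}\le\eta,\qquad
2\epsilon(3C_1+1)L_0\le\eta. \tag{17}
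$$

Take $\theta$ from Lemma 4. These choices depend only on $A$ and $\hat c$. Set $L=L_0\kappa$ and $z=\sqrt{\kappa/t}\le1$.

Call coordinate $j$ *tight* if its state is $\epsilon$-near an optimal block, denoted $(S_j,T_j)$. For a tight coordinate, use that state and block to define

$$
g_j=g(X_j,Y_j),\quad w_j=w(X_j,Y_j),\quad\xi_j=\xi(X_j),\quad\zeta_j=\zeta(X_j).
$$

For other coordinates, set $g_j=w_j=1$ and $\xi_j=\zeta_j=0$.

Call $j$ *marked* if it is tight and $(X_j,Y_j)$ is a defect. Let $R$ be the number of marked coordinates. Define $\phi_j(a,b)=z\,r_j(a,b)$ when $j$ is tight and $(a,b)$ is a defect, and $\phi_j(a,b)=r_j(a,b)$ otherwise.

An outcome is *typical* if it satisfies the following four conditions.

**T1.** $K\ge e^{-L}$.

**T2.** $D\le3L$.

**T3.** For every $i$, both $|\sum_{j\ge i}\xi_j|$ and $|\sum_{j\ge i}\zeta_j|$ are at most $\eta\kappa$.

**T4.** $K\sigma\rho^{-t/2}z^R\le e^{2L}\prod_j\bar\phi_j$.

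Condition T1 fails with $\nu$-probability at most $e^{-L}$. By (16), the $\mathbf P$-probability that T1 holds and T2 fails is at most $e^{-L}$. By (14), (15) and Markov's inequality, T4 fails with $\mathbf P$-probability at most $e^{-L}$.

For T3, condition on $Y$. By Lemma 6, each of the four processes

$$
\exp\sum_{j\le i}(\psi_j/\epsilon-C_1d_j),\qquad\psi\in\{\pm\xi,\pm\zeta\},
$$

is a nonnegative $\mathbf P$-supermartingale starting at $1$. By the maximal inequality, each exceeds $e^L$ with probability at most $e^{-L}$. If none does, all initial sums of $\xi_j$ and of $\zeta_j$ have absolute value at most $\epsilon(C_1D+L)$. A final sum is a difference of two initial sums, so T2 and (17) then imply T3.

Let $\mathcal T$ be the set of typical outcomes. Combining these estimates with (13) gives

$$
\nu(\mathcal T^c)\le e^{-L}+\sqrt{6se^{-L}}\le4\hat c^{-\kappa/2}e^{-L/2}\le\eta\,(e\Gamma)^{-\kappa}. \tag{18}
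$$

The last step uses the second inequality in (17).

**Lemma 9.** *If some typical outcome has $R\le k$, then $\sigma^2\le e^{O(L/\theta)}\binom tk\rho^t$.*

*Proof.* We bound $\bar\phi_j$ in three cases.

If $j$ is tight, the pairs in $S_j\times T_j$ contribute at most $1$. By (5), the pairs in $S_j^c\times T_j^c$ contribute $O(d_j)$. Every other pair with $A(a,b)>0$ is a defect, and these contribute $O(z\sqrt{d_j})\le z^2+O(d_j)$.

If $j$ is not tight and $d_j\le\theta$, then $\bar\phi_j=\sqrt{p_j}^{\,T}A\sqrt{q_j}/\sqrt\rho\le1$ by Lemma 4.

If $j$ is not tight and $d_j>\theta$, then $\bar\phi_j\le\sigma_1(A)/\sqrt\rho\le e^{O(d_j/\theta)}$.

Thus $\prod_j\bar\phi_j\le\exp(tz^2+O(D/\theta))$, and $tz^2=\kappa\le L$. At the given outcome, T1, T2 and T4 yield

$$
\sigma^2\le e^{O(L/\theta)}z^{-2k}\rho^t.
$$

Finally, $z^{-2k}=(t/\kappa)^k\le\binom tk$. ∎

**Lemma 10.** *Some typical outcome has $R\le k$.*

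*Proof.* Suppose that $R\ge\kappa$ throughout $\mathcal T$. Scan the coordinates in the order $t,t-1,\dots,1$. Stop just before $j$ if $\kappa$ marked coordinates have already been scanned, or if $|\sum_{l\ge j}\xi_l|>\eta\kappa$. Let $J$ be the set of scanned coordinates. The event $j\in J$ is determined by $(X,Y_{>j})$.

Define

$$
W=\prod_{j\in J}g_je^{-\xi_j},\qquad W'=\prod_{j\in J}w_je^{-\zeta_j}.
$$

Given $(X,Y_{>j})$, the mean of $g_j$ under $\nu$ is $e^{\xi_j}$, by Lemma 7 and (12). The corresponding mean of $w_j$ under $\mathbf P$ is $e^{\zeta_j}$. Therefore

$$
\mathbf E_\nu W=1,\qquad\mathbf EW'=1.
$$

The stopping rule gives $W\le(e\Gamma)^\kappa$ at every outcome. Hence $\mathbf E_\nu[W1_{\mathcal T}]\ge1-\eta$ by (18).

On $\mathcal T$, condition T3 and our supposition imply that $J$ contains exactly $\kappa$ marked coordinates. By (9) and T3, we have $W^2\le c^\kappa e^{3\eta\kappa}W'$ there. Consequently,

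$$
(1-\eta)^2\le\big(\mathbf E[KW1_{\mathcal T}]\big)^2\le\mathbf EK^2\cdot\mathbf E[W^21_{\mathcal T}]\le\big((c/\hat c)e^{3\eta}\big)^\kappa.
$$

This contradicts the first inequality in (17). ∎

Both theorems now follow.

*Proof of Theorem 3.* Lemmas 9 and 10 give

$$
\|B\|_F^2=s\sigma^2\le\big(\hat c^{-1}e^{O(L_0/\theta)}\big)^{k+1}\binom tk\rho^t.\qquad∎
$$

*Proof of Theorem 2.* Let $k$ satisfy $c^{k+1}<1-1/\gamma\le c^k$, and let $B$ be an optimizer. Its score is positive, so Theorem 3 applies for $t>k$ with $\hat c=(1-1/\gamma)^{1/(k+1)}$. Hence

$$
f_\gamma(B)\le\|B\|_F^2=O(t^k\rho^t). \tag{19}
$$

If $1-1/\gamma<c^k$, the submatrix of Lemma 1 has score at least $\gamma(c^k-1+1/\gamma)$ times its weight. This gives the matching lower bound.

If $1-1/\gamma=c^k$, use Lemma 1 with $k-1$ for the lower bound. For the upper bound, fix any $c'\in(c,1)$. If $1/\operatorname{sr}(B)\ge(c')^k$, then Theorem 3 gives $f_\gamma(B)=O_{c'}(t^{k-1}\rho^t)$. Otherwise $f_\gamma(B)\le\gamma((c')^k-c^k)\|B\|_F^2$. The constant in (19) does not depend on $c'$, so letting $t\to\infty$ and then $c'\downarrow c$ completes the proof. ∎

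## 6 Behavior of the objective function on powers of a bitmap matrix

Suppose every entry of $A$ is $0$ or $1$, so that $A$ describes a bipartite graph. Then $\rho$ is the largest number of edges in a biclique. By (3), $c$ is the largest fraction of one side of a maximum biclique that is adjacent to a single outside vertex. The *density* of a submatrix is the fraction of its entries equal to $1$.

**Theorem 11.** *Fix a nonzero $0$–$1$ matrix $A$ and an integer $k\ge0$. If $|M||N|/(t^k\rho^t)\to\infty$, then $A^{\otimes t}(M,N)$ has density at most $c^{k+1}+o(1)$. If $c>0$, density exactly $c^{k+1}$ occurs with $|M||N|=\Theta(t^{k+1}\rho^t)$.*

*Proof.* Let $B=A^{\otimes t}(M,N)$ have density $\pi>0$. Its weight is $\pi|M||N|$. Constant test vectors give $\sigma_1(B)^2\ge\pi^2|M||N|$, so $\operatorname{sr}(B)\le1/\pi$. If $\pi\ge\hat c^{k+1}$ for a fixed $\hat c\in(c,1)$, Theorem 3 therefore gives $|M||N|=O(t^k\rho^t)$.

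For the second assertion, use the construction of Lemma 1 with $k+1$ in place of $k$. Each of its rows has density $c^{k+1}$. ∎

The disjointness matrix has $\rho=2$ and $c=1/2$, and this case recovers the theorem of [9] quoted in Section 4. For another example, let $A$ be the $m\times m$ matrix with zeros on the diagonal and ones elsewhere, where $m\ge2$. Theorem 11 then gives the sharp density of pairs of words that differ in every position, with $\rho=\lfloor m^2/4\rfloor$ and $c=1-1/\lceil m/2\rceil$.

Disjointness also shows that the thresholds in Theorem 2 must be treated separately. Take $\gamma=2$, so that $1-1/\gamma=c$. Let $M$ consist of the singletons and $N$ of the sets of size at most $t/2$. The mean size of a set in $N$ is $t/2-\Omega(\sqrt t)$, so $\pi=1/2+\Omega(t^{-1/2})$. Thus

$$
f_2(B)\ge(2\pi-1)\|B\|_F^2=\Omega(\sqrt t\,2^t).
$$

By Theorem 2 the optimum is also $o(t2^t)$, so no integer power of $t$ describes it.

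## 7 On the size of an exact penalty parameter

For an $m\times n$ matrix of zeros and ones, it is shown in [5] that $\gamma\ge2.7mn+1$ forces the optimizer to have rank one. On Kronecker powers this requirement grows exponentially in $t$. We show that a constant suffices, for arbitrary nonnegative $A$.

**Theorem 12.** *There is $\gamma_0=\gamma_0(A)$ such that $f^{\rm opt}_\gamma(A^{\otimes t})=\rho^t$ for all $\gamma\ge\gamma_0$ and all $t$. After zero rows and columns are deleted, the optimizers are exactly the pairs*

$$
(S_1\times\dots\times S_t,\ T_1\times\dots\times T_t)
$$

*in which every $(S_j,T_j)$ is an optimal block of $A$.*

*Proof.* Every such product has score $\rho^t$. Consider any sequence of optimizers $B=A^{\otimes t}(M,N)$ without zero rows or columns, with $\gamma\to\infty$ and $t$ arbitrary. It suffices to show that they are eventually products.

Use the random words of Section 5, with $\epsilon=\epsilon_0$ and $\theta$ from Lemma 4. All limits are along the sequence, and all probabilities refer to $\mathbf P$. Since $f_\gamma(B)\ge\rho^t$, we have $\sigma^2\ge\rho^t$ and $s\to1$. Therefore $\mathbf E(K-1)^2\to0$.

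We use the following observation twice. If $F\ge0$, $\mathbf EF\le1$ and $(1-F)_+\to0$ in probability, then $\mathbf E|F-1|\le2\mathbf E(1-F)_+\to0$. Applied to (16), it shows that $D\to0$ in probability.

We first show that tight coordinates stay in their blocks. Fix $\tau>0$. The event that $j$ is tight and $d_1+\dots+d_j\le\tau$ is determined by $(X_{<j},Y)$. Summing conditional probabilities and using (5) gives

$$
\mathbf P(D\le\tau\text{ and }X_j\notin S_j\text{ for some tight }j)=O(\tau).
$$

The same argument in reverse order applies to $Y$. So, with probability tending to $1$, we have $D\le\theta$ and $(X_j,Y_j)\in S_j\times T_j$ for all tight $j$.

Next apply (15) with $\phi_j=r_j1_{S_j\times T_j}$ at tight coordinates and $\phi_j=r_j$ elsewhere. On the event just described, $\prod_j\phi_j(X_j,Y_j)\ge K$ by (14). On that event we also have $\bar\phi_j\le1$ at tight coordinates and, by Lemma 4, $\bar\phi_j\le1-\theta$ at the others. The random variable in (15) is thus at least $\sqrt K$, and it is at least $\sqrt{K/(1-\theta)}$ if some coordinate is not tight. By the observation, all coordinates are tight with probability tending to $1$.

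At a tight coordinate, the block is determined by $p_j$ alone and also by $q_j$ alone. So, with probability tending to $1$, the sequence of blocks equals both a function of $X$ and a function of $Y$. If two independent variables agree with probability $1-o(1)$, they take one fixed value with probability $1-o(1)$.

From now on, let $(S_j,T_j)_{j\le t}$ denote this fixed sequence. Let $(S^*,T^*)$ be its product, and let $U^*,V^*$ be the Kronecker products of its unit vectors. We have shown that $\mathbf P(S^*\times T^*)\to1$. By (13),

$$
1-o(1)=\nu(S^*\times T^*)=\frac{\rho^{t/2}}{\sigma}\langle U,U^*\rangle\langle V,V^*\rangle.
$$

Each of the three factors is at most $1$, so $\|U-U^*\|\to0$ and $\|V-V^*\|\to0$.

It remains to exclude exceptional rows. For $x\in M$, let $H_x$ be row $x$ of $B$, normalized and extended by zero. The test (2) gives $\|H_x-V^*\|=o(1)$, uniformly in $x$.

Fix $j$, and let $v$ be the right unit vector of $(S_j,T_j)$. Average over the letters in positions other than $j$, using the product distribution $(V^*)^2$. This yields words $y^b\in T^*$, for $b\in T_j$, that have letter $b$ in position $j$, agree elsewhere, and satisfy

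$$
\sum_{b\in T_j}v_b^2\left(\frac{H_x(y^b)}{V^*(y^b)}-1\right)^2=o(1).
$$

Every ratio in this sum is $1+o(1)$. In particular, every $y^b$ belongs to $N$, so the ratios are proportional to $A(x_j,b)/v_b$.

Only finitely many vectors $(A(a,b)/v_b)_{b\in T}$ arise from the rows and optimal blocks of $A$. Hence, eventually and uniformly in $x$ and $j$, this vector is positive and constant. Maximality gives $x_j\in S_j$.

Thus $M\subseteq S^*$, and by symmetry $N\subseteq T^*$. A proper submatrix of the product has weight less than $\rho^t$, so both inclusions are equalities. ∎

## 8 Conclusions

On Kronecker powers of a nonnegative matrix, every penalty $\gamma>1$ gives the same exponential rate as requiring rank exactly one. The penalty controls a polynomial factor. Away from the thresholds, its degree is the largest number of letters from outside the optimal blocks that a row or column can contain and still pass the R1D test.

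Three questions remain. First, we have not determined the order of growth at the thresholds $1-1/\gamma=c^k$. The example in Section 6 suggests $t^{k-1/2}\rho^t$ for most matrices.

Second, the constants $C$ and $\gamma_0$ come from the compactness argument in Lemma 4, and we have no useful explicit bounds for them.

Third, Remark 2 gives the tradeoff between exponential weight and exponential stable rank only near the point $(\rho^t,1)$. The rest of that curve is open.
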